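# A Note on Fully Non-convex Composite Optimization under Restricted Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the stochastic first-order oracle (*SFO*) complexity of non-convex finite-sum optimization with an arbitrary lower semi-continuous regularizer, when the components are smooth only between points of the regularizer's domain. In dimension $d$, a nested variance-reduced method finds a certified $\epsilon$-accurate solution with $\mathcal O\big(n+n^{3/4}\min\{n,d\}^{1/4}/\epsilon\big)$ expected *SFO* calls. We prove a matching lower bound for all randomized algorithms, valid once $n$ and $d$ exceed a squared logarithm. Convex regularizers need only $\mathcal O(n+\sqrt n/\epsilon)$ calls under the same assumption, so non-convex regularizers are polynomially harder. For sparsity and rank constraints, the method attains the $\sqrt n$ rate up to a logarithm, with a restricted smoothness constant in place of the global one. An online variant attains the optimal rate $d^{1/4}\epsilon^{-7/4}$ in moderate dimension.

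## 1 Introduction

The problem studied in this note is

$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),$$

where neither the $f_i$ nor $g$ need be convex. Accuracy $\epsilon$ refers to the squared norm of the gradient mapping. We write $K=L\Delta/\epsilon$, where $L$ is the smoothness constant and $\Delta$ bounds the initial gap.

SMART+ [1], which builds on SMART [2], assumes that each $\nabla f_i$ is globally $L$-Lipschitz and that $g$ is $\delta$-non-convex, meaning that $g+\frac\delta2\|\cdot\|^2$ is convex. Its complexity is $\mathcal O(n+(L+\delta)n^{2/3}\Delta/\epsilon)$. (Theorem 1 of [1] displays $\sqrt n$, but its abstract and proof give $n^{2/3}$.) Recursive estimators later achieved $\mathcal O(n+\sqrt nK)$, both for smooth problems [3, 4] and for non-convex regularizers [5, 6]. Peng, Tang and Jia [7] proved that this is optimal in high dimension, even for $g=0$.

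These results assume more than the proximal gradient method needs. That method only visits $X=\operatorname{dom}g$, and it only uses the descent inequality between points of $X$. When $X$ is non-convex, this *restricted smoothness* is much weaker than Lipschitz continuity of the gradient. It is the usual assumption for sparse, low-rank and other non-convex constraints [8, 9]. Stochastic hard thresholding methods use it together with restricted strong convexity [10, 11, 12]. Without such convexity, the best bound we know of is the $\mathcal O(n+nK)$ of the deterministic method.

We distinguish three settings.

1. The $f_i$ are $L$-smooth on $X$, and $X$ is convex. This contains the setting of [1].
2. $X$ consists of vectors of sparsity at most $s$, or of matrices of rank at most $s$. The $f_i$ are $L$-smooth at sparsity or rank $4s$.
3. The $f_i$ are $L$-smooth on $X$, and $g$ is any proper lower semi-continuous function.

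| Setting | Previous bound | This note |
|---|---|---|
| (1) | $\mathcal O(n+\sqrt nK)$ for Lipschitz gradients [5, 6] | $\mathcal O(n+\sqrt nK)$ |
| (2) | $\mathcal O(n+nK)$ | $\mathcal O\big(n+\sqrt{n\log(ed/s)}\,K\big)$ |
| (3) | $\mathcal O(n+nK)$ | $\Theta\big(n+n^{3/4}\min\{n,d\}^{1/4}K\big)$ |

The last row is our main result. The second row shows a gain even when a global constant exists. For least squares with $\pm1$ features it holds with $L=8s$, whereas the global constant is $d$ and the mean-squared constant of [3, 4] is at least $\sqrt d$.

Several ingredients come from earlier work. Nested reference points are due to Zhou, Xu and Gu [13]. Measuring stationarity with a shorter step than the algorithm takes follows SPRING [6], and the supermartingale form of the analysis follows [1, 2]. The lower bound uses gated chains [14], the weakly biased sign tables of [7], and a hidden path as in [15] and recent fixed-dimension bounds [16]. The new point is geometric. On a thin set, the noise in a gradient difference can grow quadratically with distance. We show that it grows no faster, and that this growth cannot be avoided.

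Section 2 gives the definitions, Section 3 the algorithm and Section 4 its analysis. Section 5 proves the lower bound, Section 6 treats the online problem, and Section 7 concludes.

## 2 Preliminaries

The letters $c$ and $C$ denote positive universal constants that may change from line to line. For a differentiable function $h$, let $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$.

**Definition 1.** (*Restricted Smoothness*) A function $h$ is $L$-smooth on a set $X$ if $|D_h(y,x)|\le\frac L2\|y-x\|^2$ for all $x,y\in X$.

**Assumption 1.**

- The regularizer $g$ is proper and lower semi-continuous, with domain $X$.
- Each $f_i$ is $C^1$ on $\mathbb R^d$ and $L$-smooth on $X$.
- The starting point $\tilde x_0\in X$ satisfies $F(\tilde x_0)-\inf F\le\Delta$, where $0<\Delta<\infty$.

**Definition 2.** (*Proximal Step*) For $0<\eta<1/L$, let

$$P_\eta(x,v)=\operatorname{prox}_{\eta g}(x-\eta v)=\arg\min_y\Big\{g(y)+\langle v,y-x\rangle+\frac1{2\eta}\|y-x\|^2\Big\}.$$

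By Assumption 1, $g+\frac L2\|\cdot\|^2$ has an affine minorant, so this set is non-empty and compact. The proximal oracle (*PO*) returns a measurable selection from it.

**Definition 3.** (*Gradient Mapping*) Let $\gamma=\frac1{4L}$ and

$$\|\mathcal G_\gamma(x)\|=\gamma^{-1}\max\{\|y-x\|:y\in P_\gamma(x,\nabla f(x))\}.$$

A point $x\in X$ is $\epsilon$-accurate if $\|\mathcal G_\gamma(x)\|^2\le\epsilon$.

**Definition 4.** (*Stochastic First-order Oracle*) One *SFO* call takes a pair $(i,x)$ and returns $\nabla f_i(x)$.

We measure gradient errors only against feasible moves. For $z\in X$ and $R\ge r>0$, define the seminorm

$$N_{z,R,r}(e)=\sup\left\{\frac{|\langle e,y-x\rangle|}{L(r^2+\|y-x\|^2)}:\ x,y\in X,\ \|x-z\|\le R\right\}.$$

**Definition 5.** (*Sampling Profile*) Let $p\in\{1,2\}$ and $\kappa\ge1$. The problem has profile $(p,\kappa)$ if the following holds for all $R\ge r>0$, all $z,z'\in X$ with $\|z-z'\|\le R$, and all $b\ge1$. Put $\xi_i=\nabla f_i(z)-\nabla f_i(z')$, and let $e$ be the average of $\xi_i-\mathbb E\xi_i$ over $b$ independent uniform indices. Then

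$$\big(\mathbb EN_{z,R,r}(e)^4\big)^{1/4}\le(R/r)^p\sqrt{\kappa/b}.$$

This is not an additional assumption, since Lemma 1 shows that every problem has profile $(2,Cd)$.

## 3 The Nested Algorithm

Let $M=2^J$ be the largest power of two with $J\ge0$ and $M^p\le2^{-15}\sqrt{n/\kappa}$. If there is none, let $M=1$. The batch sizes are

$$b_j=\big\lceil n\,2^{-5(J-j)/4}\big\rceil,\qquad 0\le j<J.$$

An epoch has a radius $r$ and iterates $x_0,x_1,\dots$. Put

$$\ell_k=\sum_{l<k}\|x_{l+1}-x_l\|,\qquad S_k=\sum_{l<k}\|x_{l+1}-x_l\|^2.$$

For $0\le j\le J$, the *level-$j$ cell* of iteration $k$ is $\lfloor\ell_k/(2^jr)\rfloor$. The reference point $z_j$ is the first iterate of the current level-$j$ cell.

**Algorithm 1** Epoch$(x_0,r)$

Set $\mu_J=\nabla f(x_0)$. For $k=0,1,\dots$:

1. Update the reference points. For each $j<J$ whose cell is new, draw a fresh batch $I$ of $b_j$ independent uniform indices and set $\mu_j=\frac1{b_j}\sum_{i\in I}(\nabla f_i(z_j)-\nabla f_i(z_{j+1}))$.
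2. Set $v_k=\sum_{j=0}^J\mu_j$, take $y\in P_{1/(2L)}(x_k,v_k)$, and put $h=y-x_k$.
3. (*Short exit*) If $\|h\|\le r$, return $x_k$.
4. (*Long exit*) If $S_k+\|h\|^2\ge Mr^2$, compute $\mu'=\nabla f(x_k)$. Return $y$ if $\langle\mu'-v_k,h\rangle\le\frac L4\|h\|^2$, and return $x_k$ otherwise.
5. Set $x_{k+1}=y$.

**Algorithm 2** Outer loop

Set $r_0=\sqrt\epsilon/(12L)$. For $t=0,1,\dots$:

1. Set $\tilde x_{t+1}=\text{Epoch}(\tilde x_t,r_t)$.
2. Compute $\mu''=\nabla f(\tilde x_{t+1})$ and $y'\in P_{1/(3L)}(\tilde x_{t+1},\mu'')$.
3. (*Test*) If $\|y'-\tilde x_{t+1}\|\le2r_t$, output $\tilde x_{t+1}$ and set $r_{t+1}=r_t/2$. Otherwise set $r_{t+1}=r_t$.

The geometry of $X$ enters only through $M$, and no function values are used. To obtain one $\epsilon$-accurate point, stop at the first output.

## 4 Convergence Results

**Theorem 1.** (*Convergence Results*) Suppose that Assumption 1 holds and the problem has profile $(p,\kappa)$. Let $\mathcal F_t$ be the history before epoch $t$.

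- **Objective Decrease.** The quantity $\Phi_t=F(\tilde x_t)+\frac13LMr_t^2$ satisfies
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t-\tfrac18LMr_t^2,\tag{1}$$
and $F(\tilde x_t)$ converges almost surely.

- **Stationarity of Limit Points.** Almost surely there are infinitely many outputs. Each of their limit points $x^*$ satisfies $x^*\in P_\gamma(x^*,\nabla f(x^*))$, so $0$ is a Fréchet subgradient of $F$ at $x^*$.

- **Convergence Rate.** The first output is always $\epsilon$-accurate. Its expected *SFO* cost is
$$\mathcal O\Big(n+n^{1-\frac1{2p}}\min\{n,\kappa\}^{\frac1{2p}}K\Big),$$
and its expected *PO* cost is $\mathcal O(M+K)$. In particular, Assumption 1 alone gives
$$\mathcal O\Big(n+n^{3/4}\min\{n,d\}^{1/4}\,\frac{L\Delta}\epsilon\Big).$$

The last bound and the other rows of the table follow from the next lemma.

**Lemma 1.** (*Profiles*) Under Assumption 1, the problem has

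- (a) profile $(2,Cd)$ in all cases;
- (b) profile $(2,C\log(2N))$ if $X$ is a union of $N$ affine subspaces, for example a set of $N$ points;
- (c) profile $(1,C)$ if $X$ is convex, or if every $\nabla f_i$ is $L$-Lipschitz on $X$;
- (d) profile $(1,C\log(ed/s))$ in setting (2).

A $\delta$-non-convex regularizer has a convex domain, so (c) covers the problem of [1]. If only convex proximal subproblems can be solved, replace $L$ by $\max\{L,\delta\}$.

### 4.1 Outline of Proofs

We first deduce the theorem from (1) and the following two lemmas.

**Lemma 2.** (*Proximal Inequalities*) Let $x\in X$. If $y\in P_{1/(2L)}(x,v)$, then

$$F(y)\le F(x)+\langle\nabla f(x)-v,y-x\rangle-\tfrac L2\|y-x\|^2.\tag{2}$$

If $y_1\in P_{\eta_1}(x,v_1)$ and $y_2\in P_{\eta_2}(x,v_2)$, then

$$\Big(\frac1{2\eta_1}-\frac1{2\eta_2}\Big)\big(\|y_1-x\|^2-\|y_2-x\|^2\big)\le\langle v_1-v_2,y_2-y_1\rangle.\tag{3}$$

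**Lemma 3.** (*Cost and Error of an Epoch*) An epoch and its test use at most $18n$ *SFO* calls and $M+1$ *PO* calls. Conditionally on the past, there is a random $A\ge0$ with $\mathbb EA\le2^{-9}$ such that, at every iteration of the epoch,

$$|\langle v_k-\nabla f(x_k),y-x_k\rangle|\le AL\big(r^2+\|y-x_k\|^2\big)\qquad\text{for all }y\in X.\tag{4}$$

Summing (1) gives

$$\mathbb E\sum_tr_t^2\le\frac{8\Delta}{LM}+\frac83r_0^2.$$

Thus $r_t\to0$ almost surely, which forces infinitely many outputs. The supermartingale $\Phi_t$ is bounded below, so it converges almost surely, and so does $F(\tilde x_t)$.

Up to the first output we have $r_t=r_0$. The expected number of these epochs is therefore $\mathcal O(1+K/M)$. Lemma 3 and the choice of $M$ give the stated costs.

Apply (3) with $v_1=v_2$, $\eta_1=\gamma$ and $\eta_2=\frac1{3L}$. It shows that an output of epoch $t$ has $\|\mathcal G_\gamma\|\le2r_t/\gamma\le\sqrt\epsilon$.

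Finally, let outputs $\hat x_l$ converge to $x^*$, and take $\bar x_l\in P_\gamma(\hat x_l,\nabla f(\hat x_l))$. Then $\bar x_l\to x^*$ as well. Pass to the limit in the inequality defining $\bar x_l$, using lower semi-continuity of $g$ and continuity of $\nabla f$. For every $y$ this gives

$$g(x^*)\le g(y)+\langle\nabla f(x^*),y-x^*\rangle+\frac1{2\gamma}\|y-x^*\|^2,$$

which is the second claim.

### 4.2 Proof of the Supermartingale Inequality

Fix an epoch. By (2) and (4), a move $h$ with $\|h\|>r$ changes $F$ by at most

$$(2A-\tfrac12)L\|h\|^2.\tag{5}$$

Suppose first that $A\le\frac18$. Then each move decreases $F$ by at least $\frac L4\|h\|^2$.

At a long exit, (4) shows that the last move is accepted. The total decrease is then at least $\frac14LMr^2$.

At a short exit, put $D=\|y'-x_k\|$ and apply (3) to $y'$ and $y$. Together with (4), this gives

$$\tfrac12(D^2-\|h\|^2)\le\tfrac18(2r^2+\|h\|^2+D^2).$$

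Since $\|h\|\le r$, we get $D^2\le\frac73r^2$. The test passes and $r$ is halved. So at either exit $\Phi$ decreases by at least $\frac14LMr^2$.

Now suppose that $A>\frac18$. The moves made in step 5 have squared lengths summing to less than $Mr^2$. By (5), they increase $F$ by at most $2ALMr^2$. A move accepted in step 4 decreases $F$ by (2).

Since $\mathbb P(A>\frac18)\le8\mathbb EA$, we obtain

$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\le\big(-\tfrac14+4\mathbb EA\big)LMr_t^2\le-\tfrac18LMr_t^2.\qquad\square$$

### 4.3 Proof of Lemmas 1–3

#### 4.3.1 Proof of Lemma 1

Let $|\cdot|$ be any seminorm with $|\xi_i|\le B$ for all $i$. McDiarmid's inequality gives

$$\mathbb P\big(|e|\ge\mathbb E|e|+tB/\sqrt b\big)\le e^{-t^2/2},\qquad(\mathbb E|e|^4)^{1/4}\le\mathbb E|e|+2B/\sqrt b.\tag{6}$$

If the seminorm is Hilbertian, then also $\mathbb E|e|\le B/\sqrt b$.

(a) Define

$$|e|_*=\sup_{y\in X}\frac{|\langle e,y-z\rangle|}{L(R^2+\|y-z\|^2)}.$$

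For $y\in X$ we have the three-point identity

$$\langle\xi_i,y-z\rangle=D_{f_i}(y,z')-D_{f_i}(y,z)-D_{f_i}(z,z').$$

Since $\|y-z'\|^2\le2\|y-z\|^2+2R^2$, it gives $|\xi_i|_*\le\frac32$.

For $x,y\in X$ with $\|x-z\|\le R$, write $y-x=(y-z)-(x-z)$. Then

$$|\langle e,y-x\rangle|\le L|e|_*\big(5R^2+2\|y-x\|^2\big).$$

Hence $N_{z,R,r}(e)\le5(R/r)^2|e|_*$. By John's theorem, applied modulo the kernel, $|\cdot|_*$ is within a factor $\sqrt d$ of a Hilbertian seminorm. Now apply (6).

(b) Write one of the subspaces as $z+w+E$, where $E$ is linear and $w\perp E$. Put $D^2=R^2+\|w\|^2$. Its contribution to $L|e|_*$ is

$$\sup_{h\in E}\frac{|\langle e,w+h\rangle|}{D^2+\|h\|^2}.$$

This is within a factor $2$, in both directions, of the Hilbertian seminorm

$$\big(\langle e,w\rangle^2/D^4+\|\Pi_Ee\|^2/D^2\big)^{1/2}.$$

For the lower estimate, take $h$ of length $D$ parallel to $\pm\Pi_Ee$, or $h=0$ if $\Pi_Ee=0$. The tail bound in (6) and a union bound give $\mathbb E|e|_*\le C\sqrt{\log(2N)/b}$. Conclude as in (a).

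(c) Let $\Pi$ be the projection onto the span of $X-X$. Then $N_{z,R,r}(e)\le\|\Pi e\|/(2Lr)$, so by (6) it suffices to show $\|\Pi\xi_i\|\le LR$. This is immediate for Lipschitz gradients.

If $X$ is convex, both functions $\frac L2\|\cdot\|^2\pm f_i$ are convex on $X$. Mollifications within the affine hull therefore have Hessians between $-LI$ and $LI$ on compact subsets of the relative interior. So $\Pi\nabla f_i$ is $L$-Lipschitz on the relative interior, and on $X$ by continuity.

(d) Regard vectors as diagonal matrices. Let $|e|_{(2s)}$ be the Euclidean norm of the $2s$ largest singular values. Then $N_{z,R,r}(e)\le|e|_{(2s)}/(2Lr)$.

If $h$ has rank at most $2s$, the span of $z,z',h$ consists of matrices of rank at most $4s$. The argument of (c) on this span gives $|\langle\xi_i,h\rangle|\le LR\|h\|$. Thus $|\xi_i|_{(2s)}\le LR$.

Split each $\xi_i$ into its best rank-$2s$ approximation and a remainder. The first parts have Frobenius norm at most $LR$, and contribute at most $LR/\sqrt b$ to $\mathbb E|e|_{(2s)}$. The remainders have operator norm at most $LR/\sqrt{2s}$, so their Schatten $q$-norms are at most $d^{1/q}LR/\sqrt{2s}$.

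For $q\ge2$, Ball, Carlen and Lieb [17] proved

$$\tfrac12\big(\|Y+Z\|_q^2+\|Y-Z\|_q^2\big)\le\|Y\|_q^2+(q-1)\|Z\|_q^2.$$

Symmetrize, iterate this inequality, and use $|\cdot|_{(2s)}\le(2s)^{1/2-1/q}\|\cdot\|_q$. The remainders then contribute at most $2(d/2s)^{1/q}LR\sqrt{q/b}$. Take $q=\max\{2,\log(d/s)\}$ and apply (6). $\square$

#### 4.3.2 Proof of Lemma 2

Comparing $y$ with $x$ in Definition 2 gives $g(y)+\langle v,y-x\rangle+L\|y-x\|^2\le g(x)$. Adding $D_f(y,x)\le\frac L2\|y-x\|^2$ proves (2).

For (3), compare $y_1$ with $y_2$ in the first proximal problem, compare $y_2$ with $y_1$ in the second, and add the two inequalities. $\square$

#### 4.3.3 Proof of Lemma 3

Every move has length greater than $r$, so $kr\le\ell_k\le S_k/r<Mr$. It follows that $z_0=x_k$, that $z_J=x_0$, and that there are at most $M$ iterations. At most $2^l$ batches are drawn at level $j=J-l$. Since $M\le n$, the *SFO* cost is at most

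$$3n+2\sum_{l=1}^J2^l\big(n2^{-5l/4}+1\big)\le14n+4M\le18n.$$

Put $e_j=\mu_j-\nabla f(z_j)+\nabla f(z_{j+1})$. Then $v_k-\nabla f(x_k)=\sum_{j<J}e_j$. Both $\|z_j-z_{j+1}\|$ and $\|x_k-z_j\|$ are at most $2^{j+1}r$. So (4) holds with

$$A=\sum_{j<J}\max N_{z_j,2^{j+1}r,r}(e_j),$$

where each maximum is over the batches drawn at level $j$.

The reference points are fixed before their batch is drawn, so Definition 5 applies conditionally. Bounding the fourth power of a maximum by the sum of fourth powers gives

$$\mathbb EA\le\sum_{l=1}^J2^{l/4}(2M2^{-l})^p\,2^{5l/8}\sqrt{\frac\kappa n}\le4M^p\sqrt{\frac\kappa n}\sum_{l=1}^J2^{-l/8}.$$

The last sum is empty if $M=1$, and it is always less than $12$. Hence $\mathbb EA\le48\cdot2^{-15}\le2^{-9}$. $\square$

## 5 Lower Bound

**Theorem 2.** (*Optimality*) Let $K=L\Delta/\epsilon\ge2$ and $\min\{n,d\}\ge C\log^2(nK)$. Consider a randomized algorithm that knows $g$, may query any $(i,x)$ with $x\in\mathbb R^d$, and receives both $f_i(x)$ and $\nabla f_i(x)$. Suppose that, on every problem satisfying Assumption 1, it makes at most $N$ queries and returns an $\epsilon$-accurate point with probability at least $\frac23$. Then

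$$N\ge c\big(n+n^{3/4}\min\{n,d\}^{1/4}K\big).$$

The theorem remains true if the maximum in Definition 3 is replaced by a minimum. By Markov's inequality it extends, with other constants, to guarantees in expectation.

### 5.1 The Hard Instance

The instance has $T$ stages along a time coordinate. Passing stage $t$ requires a secret word $a_t$. This word is revealed only at points holding both $a_{t-1}$ and a key $w_t$, and learning the key takes $\Omega(n)$ queries. The key coordinates vanish on $X$ except near the start of a stage. This allows noise of order $m^2$ in a stage of length $m$. The words are stored like the digits of a binary counter, which keeps the dimension small.

**Constants.** Fix smooth functions $\psi,\varphi,\Gamma:\mathbb R\to[0,1]$ such that

- $\psi=1$ on $[0,1]$ and $\psi=0$ outside $(-1,2)$;
- $\varphi=1$ on $[-\frac14,\frac14]$ and $\varphi=0$ outside $(-\frac12,\frac12)$;
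- $\Gamma$ is non-decreasing, equals $0$ on $(-\infty,\frac14]$ and equals $1$ on $[\frac12,\infty)$.

Let $C_0=\sup|\psi'|+\sup|\Gamma'|$. Fix universal constants $\beta$ and $\zeta$ with

$$\beta/4\ge2+2C_0\sqrt{1+\beta},\qquad\zeta^{-1}=8\big(\beta+C_0\sqrt{1+\beta}\big).$$

For an integer $1\le T\le K$, set

$$k=\Big\lfloor\min\Big\{\frac d2,\frac n{256}\Big\}\Big\rfloor,\quad b=\Big\lfloor\frac nk\Big\rfloor,\quad\rho=\frac{16}{\sqrt b}\le1,\quad m=4b^{1/4}\ge16,\quad J=\lfloor\log_2T\rfloor.$$

Fix a set $\mathcal C$ of $100nT^2$ unit vectors in $\mathbb R^q$ with pairwise inner products in $[-\zeta,\zeta]$. Random sign vectors and Hoeffding's inequality provide one with $q\le C\log(nT)$.

Points have the form $x=(\tau,u,z_0,\dots,z_J)$, with $\tau\in\mathbb R$, $u\in\mathbb R^k$ and *registers* $z_j\in\mathbb R^q$. By hypothesis this uses at most $d$ coordinates. The remaining ones are constrained to be zero.

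**Schedule.** Let $\nu(t)$ be the exponent of $2$ in $t$, and let $m_j=m(3/2)^j$. Stage $t\in\{1,\dots,T\}$ is the interval $[\tau_t,\tau_{t+1}]$, where $\tau_1=0$ and $\tau_{t+1}=\tau_t+m_{\nu(t)}$. At most $T/2^j$ stages have $\nu(t)=j$, so $\tau_{T+1}\le4mT$.

Define positive numbers $\bar\alpha_j$ recursively by

$$\bar\alpha_j^2=1+\beta(m_j-1)+\Sigma_j,\qquad\Sigma_j=\sum_{l<j}\bar\alpha_l^2.$$

From $\Sigma_{j+1}\le2\Sigma_j+\beta m_j$, induction gives

$$\Sigma_j\le2\beta m\big(2^j-(3/2)^j\big)\le\beta m_j^2/8.\tag{7}$$

The register amplitudes $\alpha_j(\tau)$ start at zero. In stage $t$, write $j=\nu(t)$ and $s=\tau-\tau_t$. Let $\theta$ equal $0$ in the first quarter of the stage, equal $\pi/2$ in the last quarter, and be linear in between. Set

$$\alpha_j=\begin{cases}s,&s\le1,\\ \sqrt{1+\beta(s-1)+\Sigma_j\sin^2\theta},&s\ge1,\end{cases}\qquad\alpha_l=\bar\alpha_l\cos\theta\quad(l<j),$$

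and keep $\alpha_l$ constant for $l>j$.

At time $\tau_{t+1}$, the amplitude $\alpha_l$ equals $\bar\alpha_l$ times the $l$-th binary digit of $t$. So the vector $\alpha(\tau)$ is continuous. By (7) and $|\theta'|\le\pi/m_j$, its one-sided derivatives satisfy $\|\alpha'\|\le C$. Also $(\|\alpha\|^2)'=\beta$ for $s>1$, and $\|\alpha(\tau)\|^2\le\beta\tau$.

The *lifetime* $I_t$ is the closed interval from $\tau_t$ to the next zero of $\alpha_{\nu(t)}$, or to $\tau_{T+1}$ if there is none. Lifetimes of the same register are at least $m/4\ge4$ apart. Choose smooth $\chi_t:\mathbb R\to[0,1]$ equal to $1$ on $I_t$ and to $0$ at distance at least $1$ from $I_t$.

Let $\lambda(\tau)$ equal $1$ on each $[\tau_t,\tau_t+1]$ with $t\le T$, vanish outside the intervals $(\tau_t-1,\tau_t+2)$, and be linear in between.

**Regularizer.** Let $U=[-k^{-1/2},k^{-1/2}]^k$. The regularizer is the indicator of the compact set

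$$X=\Big\{\big(\tau,\lambda(\tau)\bar u,\alpha_0(\tau)c_0,\dots,\alpha_J(\tau)c_J\big):\ 0\le\tau\le\tau_{T+1},\ \bar u\in U,\ c_j\in\mathcal C\Big\}.$$

It contains no random data. The starting point is $0$.

**Components.** Draw independent uniform words $a_t\in\mathcal C$ and keys $w_t\in\{\pm k^{-1/2}\}^k$. Divide the first $kb$ indices into $k$ groups of size $b$, and let $l(i)$ be the group of $i$. Given the keys, draw independent signs $\omega_{t,i}$ with mean $\rho\sqrt k\,(w_t)_{l(i)}$. For fixed $t$, these signs form *table $t$*. With $\mathbf e_l$ the coordinate vectors, put

$$\xi_{t,i}=\frac n{kb}\frac{\sqrt k}\rho\,\omega_{t,i}\,\mathbf e_{l(i)}\quad(i\le kb),\qquad\xi_{t,i}=0\quad(i>kb).$$

Let $Q_a(z)=(10\langle a,z\rangle-9\|z\|)_+^2$. This function is $C^1$, and its gradient is $C$-Lipschitz because the positive part is at most $\|z\|$. For $\alpha\ge0$ we have $Q_a(\alpha a)=\alpha^2$. For any other word $a'$, both $Q_a$ and its gradient vanish at $\alpha a'$.

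Let $\pi_1=1$, and $\pi_t=Q_{a_{t-1}}(z_{\nu(t-1)})/\bar\alpha_{\nu(t-1)}^2$ for $t\ge2$. Define

$$\begin{aligned}
W_t&=\chi_t(\tau)\,Q_{a_t}(z_{\nu(t)}),\\
H_t&=\psi(\tau-\tau_t)\,\psi(\|u\|^2)\,\Gamma(\langle w_t,u\rangle)\,\pi_t\,\langle a_t,z_{\nu(t)}\rangle,\\
\Xi_i(\tau)&=\sum_t\varphi\big((\tau-\tau_t)/m\big)\,\xi_{t,i},\\
f_i&=\tau-\frac14\sum_tW_t-2\sum_tH_t-\frac18\langle\Xi_i(\tau),u\rangle.
\end{aligned}$$

Write $\bar\xi_t=\frac1n\sum_i\xi_{t,i}$. Call the instance *valid* if $\|\bar\xi_t-w_t\|\le\frac18$ for every $t$.

We have $\|\bar\xi_t-w_t\|^2=\frac1{256k}\sum_lY_l^2$, where $Y_l$ is the centered sum of the signs in group $l$, divided by $\sqrt b$. Given $w_t$, the $Y_l$ are independent and $1$-sub-Gaussian, so $\mathbb Ee^{Y_l^2/4}\le\sqrt2$. Therefore

$$\mathbb P(\text{not valid})\le T\,2^{k/2}e^{-k}\le Te^{-k/2}.\tag{8}$$

### 5.2 Proof of Theorem 2

Say that $x$ *hits* $a_t$ if $Q_{a_t}(z_{\nu(t)})>0$. We use three lemmas.

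**Lemma 4.** (*Smoothness*) There is a universal $L_0\ge1$ such that, on a valid instance, each $f_i$ is $L_0$-smooth on $X$ and $\nabla f$ is $L_0$-Lipschitz on $X$. Moreover, $f(0)-\min_Xf\le CmT$.

**Lemma 5.** (*No Early Stationary Points*) There is a universal $c_0>0$ such that the following holds on a valid instance. Let $x\in X$ and $0<\eta\le1$, and let $y$ be a projection of $x-\eta\nabla f(x)$ onto $X$. If $\|y-x\|<c_0\eta$, then $x$ hits $a_T$.

**Lemma 6.** (*Query Bound*) Let $n_0=\lfloor kb/2^{15}\rfloor$. If $N<n_0T$, the output hits $a_T$ with probability at most $\frac1{10}$ over the instance and the algorithm.

Replace $f_i(x)$ by $(L\varsigma^2/L_0)f_i(x/\varsigma)$ and $X$ by $\varsigma X$, where $\varsigma=2L_0\sqrt\epsilon/(c_0L)$. The new components are $L$-smooth on the new domain. The new gradient mapping is $2\sqrt\epsilon/c_0$ times the old one with step $\eta=\gamma L/L_0\le1$. By Lemma 5, an $\epsilon$-accurate point hits $a_T$ once the scaling is undone.

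The new gap is at most $C_1mT\epsilon/L$ for a universal $C_1\ge1$. If $K\ge C_1m$, take $T=\lfloor K/(C_1m)\rfloor$, so that the gap is at most $\Delta$. By (8), the instance is valid with probability at least $\frac9{10}$. If $N<n_0T$, Lemma 6 then yields a valid instance with success probability at most $\frac19$. Hence

$$N\ge n_0T\ge cnK/m\ge c\,n^{3/4}\min\{n,d\}^{1/4}K.$$

It remains to prove $N\ge cn$, which also covers the case $K<C_1m$. Start at $0$, take $g=0$, and let

$$f_i(x)=\tfrac L2\|x\|^2-2n\omega\sqrt\epsilon\,x_1\mathbf 1\{i=i^*\},$$

where the index $i^*$ and the sign $\omega$ are uniform. The gap is $2\epsilon/L\le\Delta$, and the first coordinate of an $\epsilon$-accurate point has sign $\omega$. The success probability is at most $\frac12+N/n$, so $N\ge n/6$. $\square$

### 5.3 Proof of Lemmas 4–6

#### 5.3.1 Proof of Lemma 4

Let $x,x'\in X$ have times $\tau,\tau'$. We treat the three non-linear terms in turn.

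*The terms $W_t$.* Let $W^{(j)}=\sum_{\nu(t)=j}W_t$. On $X$ its gradient lies in the block $z_j$, with $|W^{(j)}|\le\|z_j\|^2$ and $\|\nabla W^{(j)}\|\le C\|z_j\|$.

Suppose $\tau$ and $\tau'$ lie in one lifetime $I_t$ of register $j$. Then $W^{(j)}$ agrees to first order with $Q_{a_t}(z_j)$ at both points. Its Taylor remainder is at most $C\|z_j-z_j'\|^2$, and its gradient changes by at most $C\|z_j-z_j'\|$.

Otherwise $\alpha_j$ has a zero between $\tau$ and $\tau'$. Then $\|z_j\|$ and $\|z_j'\|$ are at most $V_j=\big|\int_\tau^{\tau'}|\alpha_j'|\big|$, and the two quantities are at most $CV_j^2$ and $CV_j$.

Minkowski's inequality gives $\sum_jV_j^2\le\big(\int_\tau^{\tau'}\|\alpha'\|\big)^2\le C|\tau-\tau'|^2$. Summing over the orthogonal blocks proves both bounds for $\sum_tW_t$.

*The terms $H_t$.* The points of $X$ with $|\tau-\tau_t|\le3$ lie in the convex set

$$\|u\|\le1,\qquad\|z_{\nu(t)}\|\le\sqrt{1+2\beta},\qquad\|z_{\nu(t-1)}\|\le\bar\alpha_{\nu(t-1)},$$

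with the last condition omitted for $t=1$. On this set each factor of $H_t$ is bounded and has a bounded Lipschitz gradient, with universal constants. This proves both bounds when $|\tau-\tau'|\le1$. The $H_t$ have disjoint supports, so their sum and its gradient are bounded on $X$. This proves both bounds when $|\tau-\tau'|>1$.

*The table term.* On $X$, $u\ne0$ implies that $\tau$ is within $2$ of some $\tau_t$, where $\Xi_i'(\tau)=0$. So the Taylor remainder of $\langle\Xi_i(\tau),u\rangle$ is exactly

$$\langle\Xi_i(\tau')-\Xi_i(\tau),u'\rangle.$$

It vanishes unless $u'\ne0$ and $|\tau-\tau'|\ge m/4-2\ge m/8$. Since $u'\in U$ and $n\le2kb$, its absolute value is at most $4/\rho=(m/8)^2$. It is therefore at most $|\tau-\tau'|^2$.

In the average $f$, each $\xi_{t,i}$ is replaced by $\bar\xi_t$, which has norm at most $\frac98$. The averaged term thus has a $C$-Lipschitz gradient on $\{\|u\|\le1\}$.

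Finally, $f(0)=0$, and on $X$ we have $f\ge-\frac14\|\alpha\|^2-C\ge-CmT$. $\square$

#### 5.3.2 Proof of Lemma 5

Call a point *terminal* if $\tau=\tau_{T+1}$ and $z_{\nu(T)}=\bar\alpha_{\nu(T)}a_T$. We claim that every other $y\in X$ is the start of a curve in $X$ whose initial velocity $h$ satisfies

$$\|h\|\le C,\qquad\langle\nabla f(y),h\rangle\le-\tfrac1{32}.\tag{9}$$

Represent $y$ by $(\tau,\bar u,c_0,\dots,c_J)$. Varying $\tau$ alone gives a curve in $X$ of bounded speed. Primes below denote one-sided derivatives along this curve within stage $t$. As before, $j=\nu(t)$ and $s=\tau-\tau_t$. Along the curve the following facts hold.

- The table term contributes at most $\frac18\cdot\frac98<\frac14$ to $|f'|$.
- The sum of the $W$ terms is the sum of $\alpha_l^2$ over the registers holding their correct word. All amplitudes other than $\alpha_j$ are non-increasing.
- Among the $H$ terms only $H_t$ can be non-zero, since $z_{\nu(t+1)}=0$ in the last quarter of the stage.
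- $H_t$ vanishes for $s\ge2$. For $s\le2$ it equals $\pi_t\langle a_t,c_j\rangle E(s)\alpha_j$, where $\pi_t\in\{0,1\}$ is constant and $E=\psi(s)\Gamma(\lambda\langle w_t,\bar u\rangle)$. There $0\le E\le1$, $|E'|\le C_0$, $\alpha_j\le\sqrt{1+\beta}$ and $0\le\alpha_j'\le\beta$.

*Case 1: $0<s\le m_j$ and $c_j\ne a_t$.* The choice of $\zeta$ gives $2|H_t'|\le\frac14$. The left derivative of $f$ is at least $1-\frac14-\frac14$. Move backward.

*Case 2: $1\le s<m_j$ and $c_j=a_t$.* The sum of the $W$ terms has right derivative at least $\beta$. So $f'\le1-\beta/4+2C_0\sqrt{1+\beta}+\frac14\le-\frac12$. Move forward.

*Case 3: $0\le s<1$ and $c_j=a_t$.* At $s=0$ we may always choose $c_j=a_t$, because $\alpha_j=0$. In this case $\lambda=1$ and only $\alpha_j=s$ varies.

- If $\pi_t=0$ and $s>0$, then $f'=1-s/2\ge\frac12$. Move backward.
- If $\pi_t=0$ and $s=0$, Case 1 applies at the end of stage $t-1$.
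- If $\pi_t=1$ and $\langle w_t,u\rangle\ge\frac12$, then $f'=1-s/2-2\le-1$. Move forward.
- If $\pi_t=1$ and $\langle w_t,u\rangle<\frac12$, move $u$ along $w_t-u$, which keeps it in $U$. This does not decrease $H_t$. So the derivative of $f$ is at most $-\frac18\langle\bar\xi_t,w_t-u\rangle\le-\frac18\big(\frac12-\frac28\big)=-\frac1{32}$.

These cases cover all non-terminal points and prove (9).

Now let $y$ be the projection in the lemma. If it is not terminal, its optimality along the curve gives $\langle\nabla f(x)+(y-x)/\eta,h\rangle\ge0$. With (9) and Lemma 4,

$$\tfrac1{32}\le C(L_0+1)\|y-x\|/\eta.$$

This is impossible for a small enough $c_0\le\frac1{20}$. So $y$ is terminal and $\|x-y\|<\frac1{20}$. At $x$ we then have

$$10\langle a_T,z_{\nu(T)}\rangle-9\|z_{\nu(T)}\|\ge\bar\alpha_{\nu(T)}-\tfrac{19}{20}>0.\qquad\square$$

#### 5.3.3 Proof of Lemma 6

Fix the random seed of the algorithm, and treat its output as a last, unanswered query. There are at most $nT$ queries. We say that a query

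- *opens* $t$ if $\|u\|^2<2$ and $\langle w_t,u\rangle>\frac14$;
- *activates* $t$ if it opens $t$ and, when $t\ge2$, also hits $a_{t-1}$;
- *reads* table $t$ if it is answered and $|\tau-\tau_t|<m/2$.

The value and gradient of $W_t$ vanish unless the query hits $a_t$. Those of $H_t$ vanish unless it activates $t$. A query reads at most one table, and its answer depends on at most one sign of that table.

*Guessing a word.* Let $\mathcal E_t$ be the event that some query hits $a_t$ although no earlier query activated $t$. Run the algorithm with $W_t$, $H_t$ and $H_{t+1}$ deleted, where $H_{T+1}=0$. This run is independent of $a_t$. It makes the same queries as the true run, up to and including the first that hits $a_t$ or activates $t$. On $\mathcal E_t$ it therefore hits $a_t$.

For any $z$, at most one word $a\in\mathcal C$ has $Q_a(z)>0$, since two such words would have inner product above $\frac12$. Hence

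$$\mathbb P(\mathcal E_t)\le\frac{nT}{|\mathcal C|}=\frac1{100T}.$$

*Guessing a key.* Let $\mathcal E_t'$ be the event that some query opens $t$ after fewer than $n_0$ reads of table $t$. Run the algorithm with $H_t$ deleted, and halt it before it receives more than $n_0$ answers from that table. On $\mathcal E_t'$ this run also opens $t$.

Let $\mathbb P_0$ be the law in which the signs of table $t$ are uniform and independent of everything else. Under $\mathbb P_0$, the modified run is independent of $w_t$. By Hoeffding's inequality it opens $t$ with probability at most $nTe^{-k/64}$.

Let $\Lambda$ be the likelihood ratio of the true law to $\mathbb P_0$, for the observed signs of table $t$ together with all words, keys and other tables. It is the product of $1+\omega_{t,i}\rho\sqrt k(w_t)_{l(i)}$ over at most $n_0$ distinct observed signs. Each factor has conditional second moment $1+\rho^2$ under $\mathbb P_0$. So

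$$\mathbb E_0\Lambda^2\le e^{\rho^2n_0}\le e^{k/128}.$$

The Cauchy–Schwarz inequality gives $\mathbb P(\mathcal E_t')\le\sqrt{nT}\,e^{-k/256}$.

Since $k\ge C\log(nT)$, the union of all $\mathcal E_t$ and $\mathcal E_t'$ has probability at most $\frac1{10}$. Suppose none of them occurs and the output hits $a_T$. Then an earlier query activated $T$, and by backward induction every stage was activated. Each table was therefore read at least $n_0$ times. This forces $N\ge n_0T$, a contradiction. $\square$

## 6 Online Variant

Now let $f=\mathbb E_if_i$ for an arbitrary distribution of indices, where a sampled index may be queried at several points. Definition 5 and Lemma 1 carry over unchanged.

**Assumption 2.** (*Bounded Variance*) For some $\sigma>0$ and all $x\in X$, $\mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

**Algorithm 3** Online variant

Set $B=\lceil2^{28}\sigma^2/\epsilon\rceil$ and $r=\sqrt\epsilon/(12L)$. Use $B$ in place of $n$ in the definitions of $M$ and $b_j$. Replace each of $\mu_J,\mu',\mu''$ by an average of $B$ fresh sample gradients.

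1. From $\tilde x_0$, run $T=\lceil32\Delta/(LMr^2)\rceil$ epochs with the fixed radius $r$, and test each endpoint.
2. If at least half of the tests pass, return the endpoint of a uniformly chosen passing epoch. Otherwise repeat step 1 independently.

**Theorem 3.** (*Online Convergence*) Under Assumptions 1 and 2, the output satisfies $\mathbb E\|\mathcal G_\gamma(\hat x)\|^2\le\epsilon$. The expected *SFO* cost is that of Theorem 1 with $n$ replaced by $B$. For an arbitrary regularizer and $\sigma^2\ge\epsilon$, it is

$$\mathcal O\left(\frac{\sigma^2}\epsilon+L\Delta\min\Big\{\frac{d^{1/4}\sigma^{3/2}}{\epsilon^{7/4}},\ \frac{\sigma^2}{\epsilon^2}\Big\}\right).$$

This bound is optimal when $K\ge C$ and $\min\{d,\sigma^2/\epsilon\}\ge C\log^2(K\sigma^2/\epsilon)$.

### 6.1 Proof of the Upper Bound

Let $e,e',e''$ be the errors of the three large batches in an epoch, with $e'=0$ if that batch is not drawn. Each has second moment at most $\sigma^2/B\le2^{-20}L^2r^2$. With $A$ as constructed in the proof of Lemma 3, put

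$$A'=A+\frac{\|e\|+\|e'\|+\|e''\|}{2Lr},\qquad\text{so that}\quad\mathbb EA'\le2^{-8}.$$

Since $|\langle e,h\rangle|\le\|e\|(r^2+\|h\|^2)/(2r)$, inequality (4) holds with $A'$. It also holds when $\nabla f(x_k)$ is replaced by $\mu'$ at a long exit, or by $\mu''$ at a short exit.

On the event $A'\le\frac18$, the argument of Section 4.2 therefore applies. The objective does not increase, and it decreases by at least $\frac14LMr^2$ if the test fails.

On the complementary event, the moves in step 5 increase $F$ by at most $2A'LMr^2$. An accepted last move increases it by at most $\|e'\|\|h\|-\frac L4\|h\|^2\le\|e'\|^2/L$. Hence

$$\mathbb E[F(\tilde x_{t+1})-F(\tilde x_t)]\le LMr^2\Big(-\tfrac14\mathbb P(\text{test fails})+4\mathbb EA'+2^{-20}\Big).$$

The last two terms in the bracket sum to at most $\frac1{32}$. Summing over $t$ shows that the expected fraction of failed tests is at most $\frac18+4\Delta/(TLMr^2)\le\frac14$. So step 1 succeeds with probability at least $\frac12$. The expected cost is at most $36BT=\mathcal O(B+BK/M)$.

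At a passing endpoint $x$, inequality (3) with steps $\frac1{4L}$ and $\frac1{3L}$ gives

$$\gamma\|\mathcal G_\gamma(x)\|\le2r+2\|e''\|/L.$$

Choosing among at least $T/2$ epochs, and conditioning on an event of probability at least $\frac12$, gives $\mathbb E\|e''\|^2\le4\sigma^2/B$ at the output. Therefore $\gamma^2\mathbb E\|\mathcal G_\gamma(\hat x)\|^2\le9r^2=\gamma^2\epsilon$. $\square$

### 6.2 Proof of the Lower Bound

In the instance of Section 5.1, the variance of $\nabla f_i$ on $X$ is at most $\frac1{64}\max\|\xi_{t,i}\|^2\le n$. After scaling it is at most $Cn\epsilon$. The quadratic instance of Section 5.2 has variance at most $4n\epsilon$.

Take the uniform distribution on $n=\lfloor c\sigma^2/\epsilon\rfloor$ components, so that Assumption 2 holds. An online algorithm for this distribution is a finite-sum algorithm. Stop it at six times its expected cost bound. By Markov's inequality, it then returns a $6\epsilon$-accurate point with probability at least $\frac23$. The proof of Theorem 2, at accuracy $6\epsilon$, gives the claim. $\square$

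## 7 Conclusion

Variance reduction for fully non-convex composite problems needs neither Lipschitz gradients nor a bound on the non-convexity of the regularizer. With smoothness only on $\operatorname{dom}g$, the optimal factor multiplying $L\Delta/\epsilon$ is $n^{3/4}\min\{n,d\}^{1/4}$, while $\sqrt n$ suffices on a convex domain. Our lower bound does not cover $n$ or $d$ below a squared logarithm. We have also not shown that the logarithmic factors in Lemma 1(b) and (d) are necessary.

## 8 References

1. A note on fully non-convex composite optimization. Manuscript, May 24, 2018.
2. A. Aravkin, D. Davis. A SMART stochastic algorithm for nonconvex optimization with applications to robust machine learning. 2016.
3. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
4. Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
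5. Y. Xu, R. Jin, T. Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. arXiv:1902.07672.
6. D. Driggs, J. Tang, J. Liang, M. Davies, C.-B. Schönlieb. SPRING: a fast stochastic proximal alternating method for non-smooth non-convex optimization. arXiv:2002.12266.
7. Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
8. H. Liu, R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841.
9. R. F. Barber, W. Ha. Gradient descent with non-convex constraints: local concavity determines convergence. Information and Inference, 2018.
10. N. Nguyen, D. Needell, T. Woolf. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. arXiv:1407.0088.
11. X. Li, R. Arora, H. Liu, J. Haupt, T. Zhao. Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv:1605.02711.
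12. J. Shen, P. Li. A tight bound of hard thresholding. arXiv:1605.01656.
13. D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.
14. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
15. S. A. Vavasis. Black-box complexity of local minimization. SIAM Journal on Optimization, 1993.
16. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
17. K. Ball, E. A. Carlen, E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Inventiones Mathematicae, 1994.
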